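# Counting the Samples of Closed-Form Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed closed-form diffusion model averages the exact score of its $N$ training points over $M$ random perturbations of size $\sigma$. Its samples are barycenters of $M$-tuples of training points, and there are $N^M$ such tuples. We ask how many of them the sampler can reach once its perturbations are drawn. For Gaussian perturbations, we prove that the expected number of reachable tuples of variance at most $v$ is at most $N(4M)^{v/2\sigma^2}$, for every training set in every dimension. The exponent of $M$ is sharp. For data in a ball of radius $\rho\sigma$, we determine the worst-case exponent of $M$ in the total count. It is zero for $\rho<\sqrt{\pi/2}$ and of order $\min\{\rho^2,\rho\sqrt{\log N},N\}$ otherwise. We also compute the limit of the expected count as $M\to\infty$, which is finite unless the smoothed denoiser has a degenerate fixed point. Finally, we show that for large $M$ the samples gather in a number of clusters bounded independently of $N$ and the dimension, even if each sample receives new perturbations.

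## 1 Introduction

A diffusion model driven by the exact score of a finite training set returns its training points. Scarvelis, Sáez de Ocáriz Borde and Solomon (2025) obtain new samples without training by averaging this score over $M$ perturbations of size $\sigma$. The resulting model, a *$\sigma$-CFDM*, generates barycenters of $M$-tuples of the $N$ training points.

This description suggests a large supply of new samples. There are $N^M$ tuples, and generic data have $\binom{N+M-1}{M}$ distinct barycenters. However, it only says where samples are allowed to land. The perturbations are an input to the sampler. Once they are drawn, they fix a score function, just as training fixes a neural score, and the model becomes a deterministic map from Gaussian noise to barycenters. *How many different samples can this map produce?*

The answer comes from a consistency condition. Each perturbed copy of a sample selects a nearest training point, and the sample must equal the mean of these selections. This condition is so restrictive that the count is at most linear in $N$ and polynomial in $M$, with no dependence on the dimension.

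After identifying the reachable barycenters in Section 4, we make four contributions.

1. In Section 5.1, we show that using $M$ perturbations in place of one multiplies the expected number of outputs of variance at most $v$ by at most $(4M)^{v/2\sigma^2}$. The exponent is *sharp*.
2. In Section 5.2, we prove a second bound, which is stronger for small $\sigma$, and determine the *worst-case growth exponent* in $M$ up to universal constants.
3. In Section 5.3, we give an *exact formula* for the limit of the expected count as $M\to\infty$.
4. In Section 5.4, we allow *new perturbations for every sample* and bound the number of clusters that the samples form.

## 2 Related work

*Score smoothing.* Pidstrigach (2022) studies when score-based models memorize. Scarvelis et al. (2025, Theorem 5.1) confine the samples of a $\sigma$-CFDM to barycenters. In their Appendix D, they observe clustering for large $M$ and conjecture that the law of large numbers explains it. Yao and Paulin (2026) report the same loss of diversity and counter it by matching moments. Chen (2025) analyzes interpolation under a smoothing scale that vanishes with the noise level, and Farghly et al. (2025) show that log-domain smoothing adapts to a data manifold. To our knowledge, the number of reachable samples has not been studied.

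*Point-set registration.* Under Gaussian perturbations, the reachable barycenters are the local minima of the iterative closest point objective for translations, plus an affine term. In fixed dimension $d$, there are $O((NM)^d)$ nearest-neighbor assignments (Ezra et al., 2008). Already on the line, that objective can have $\Theta(NM)$ local minima in the worst case (see Ben-Avraham et al., 2014). The number of assignments and the number of barycenters are the best earlier bounds that we know for our problem. Both raise $N$ to a power that grows with $d$ or $M$.

*Random-field models.* For $N=2$, our tuples are closely related to the metastable states of the mean-field random-field Ising model at zero temperature. Rosinberg et al. (2008) found that the mean number of these states stays finite in the thermodynamic limit, and that they occur even along the unstable branch. This is the closest precedent for Theorem 5.4, which treats any training set in any dimension.

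*Techniques.* Comparing a fitted likelihood with a predictor based on running means is an idea from universal coding and online learning (Shtarkov, 1987; Azoury and Warmuth, 2001). Our covering argument uses Fano's inequality in the manner of Yang and Barron (1999). We also use the McMullen–Vitale bound on the Wills functional, which Mourtada (2023) connects to universal coding.

## 3 Preliminaries: The smoothed sampler

Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ consist of $N\ge2$ distinct points in a ball of radius $R$. Fix $\sigma>0$ and put $\rho=R/\sigma$. Given scalar noise $u_{im}$ for $i\le N$ and $m\le M$, define

$$
w_{im}(t,z)=\operatorname{softmax}_i\left(-\frac{\|z-tx_i\|^2+\sigma t\,u_{im}}{2(1-t)^2}\right),\qquad b_t(z)=\frac1M\sum_{m=1}^M\sum_{i=1}^N w_{im}(t,z)\,x_i .
$$

A $\sigma$-CFDM draws $z_0\sim\mathcal N(0,\mathrm{Id})$ and follows

$$
\frac{dz}{dt}=\frac{b_t(z)-z}{1-t},\qquad 0\le t<1. \tag{1}
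$$

Algorithm 1 of Scarvelis et al. (2025) is the Euler scheme for (1) with $S$ equal steps. As in that algorithm, the noise stays fixed along a trajectory. We consider the two noise laws used in their paper.

- **Gaussian noise.** Here $u_{im}=-2\langle\epsilon_m,x_i\rangle$ for independent $\epsilon_m\sim\mathcal N(0,\mathrm{Id})$. This amounts to evaluating the unsmoothed weights at $z+\sigma\epsilon_m$.
- **Gumbel noise.** Here the variables $-u_{im}$ are independent standard Gumbel variables.

The noise is Gaussian unless we say otherwise.

Let $p_i(z)$ be the probability that $i$ minimizes $j\mapsto\|z-x_j\|^2+\sigma u_{j1}$. For Gaussian noise, $p_i(z)=\Pr(z+\sigma\epsilon\in\Omega_i)$, where $\Omega_i$ is the Voronoi cell of $x_i$. For Gumbel noise, $p_i(z)=\operatorname{softmax}_i(-\|z-x_i\|^2/\sigma)$. The *smoothed denoiser* at the terminal time is

$$
k(z)=\sum_{i=1}^N p_i(z)\,x_i .
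$$

## 4 Self-consistent barycenters

### 4.1 Definition

A tuple $I=(i_1,\dots,i_M)$ has barycenter and variance

$$
c_I=\frac1M\sum_m x_{i_m},\qquad V_I=\frac1M\sum_m\|x_{i_m}-c_I\|^2\le R^2 .
$$

The variance measures how dissimilar the blended training points are. We call $I$ *self-consistent* if

$$
i_m\in\operatorname*{argmin}_i\left(\|c_I-x_i\|^2+\sigma u_{im}\right)\qquad\text{for every }m. \tag{2}
$$

We call the noise *generic* if the minimizer in (2) is unique for all $I$ and $m$. This holds almost surely under both noise laws. For generic noise, a self-consistent tuple is determined by its barycenter. Let $\mathcal O$ be the set of these barycenters.

### 4.2 The exact support

The following proposition turns our question into a counting problem. We prove it in Appendix A.1.

**Proposition 4.1 (Outputs are self-consistent barycenters).** *Fix generic noise. For almost every $z_0$, the solution of (1) converges to a point of $\mathcal O$ as $t\to1$, and the Euler output converges to the same point as $S\to\infty$. Every point of $\mathcal O$ is reached with positive probability.*

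Let $Z_M(v)$ be the expected number of outputs whose tuple has variance at most $v$, and let $Z_M=\mathbb E|\mathcal O|$. The $M$ conditions in (2) are independent, so

$$
Z_M(v)=\sum_{I:\,V_I\le v}\ \prod_{m=1}^M p_{i_m}(c_I),\qquad Z_1=\sum_{i=1}^Np_i(x_i)\le N. \tag{3}
$$

The baseline $Z_1$ is the expected number of training points that a model with one perturbation can reproduce.

## 5 Counting outputs

### 5.1 Diversity requires variance

Our main result compares the count with this baseline.

**Theorem 5.1 (Number of outputs of bounded variance).** *For every training set, every $M\ge2$ and every $v\ge0$,*

$$
Z_M(v)\le(4M)^{v/2\sigma^2}\,Z_1\le(4M)^{v/2\sigma^2}\,N. \tag{4}
$$

*In particular, $Z_M\le(4M)^{\rho^2/2}Z_1$. The exponent is sharp: for all $d\ge1$ and $M\ge2$,*

$$
\tfrac12M^{d/2}\le\sup_{X\subset\mathbb R^d\ \mathrm{finite}}\frac{Z_M(d\sigma^2)}{Z_1}\le2^dM^{d/2}. \tag{5}
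$$

*For Gumbel noise, (4) holds with exponent $2R^2v/\sigma^2$.*

The proof is in Appendix A.2. We reveal the entries of a tuple in random order and predict each entry from the mean of the earlier ones. Convexity shows that this predictor is almost as good as one that knows the final barycenter. The weights that it assigns to all tuples sum to $Z_1$.

Theorem 5.1 is a trade-off between diversity and blending. For any $\delta>0$, the expected number of outputs with

$$
V_I\le\frac{2\delta\sigma^2\log N}{\log(4M)}
$$

is at most $N^{1+\delta}$. For fixed $M$, a model with many more outputs than this must obtain most of them by averaging points whose spread is at least of order $\sigma\sqrt{\delta\log N}$.

### 5.2 Optimal growth in $M$

For small $\sigma$, the exponent $\rho^2/2$ in the total count can be replaced by one that is linear in $\rho$.

**Theorem 5.2 (Total number of outputs).** *For every training set and every $M\ge2$,*

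$$
Z_M\le\big(5\sqrt M\big)^{\rho\sqrt{2\log N}}.
$$

We prove this in Appendix A.3 by deforming the joint covariance of the perturbations while keeping its determinant fixed. Along this deformation, the contributions of all Voronoi facets have the same sign and can be discarded.

Together with the number of barycenters, our two bounds account for the worst case. Let $\alpha(N,\rho)$ be the supremum of

$$
\limsup_{M\to\infty}\frac{\log Z_M}{\log M}
$$

over all dimensions and all sets of at most $N$ points in a ball of radius $\rho\sigma$.

**Theorem 5.3 (Worst-case growth exponent).** *If $\rho<\sqrt{\pi/2}$, then $\alpha(N,\rho)=0$. There is a universal constant $c>0$ such that, for all $\rho\ge\sqrt{\pi/2}$ and $N\ge2$,*

$$
c\,\min\{\rho^2,\ \rho\sqrt{\log N},\ N\}\le\alpha(N,\rho)\le\min\{\rho^2,\ \rho\sqrt{\log N},\ N\}.
$$

The lower bounds come from products of cross-polytopes, scaled so that $k$ has a fixed point with identity Jacobian. The proof is in Appendix A.5.

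### 5.3 The limit of many perturbations

A degenerate fixed point of $k$ is in fact the only way for the count to grow without bound.

**Theorem 5.4 (Limiting number of outputs).** *For every training set and every $\sigma>0$,*

$$
\lim_{M\to\infty}Z_M=\sum_{z:\ k(z)=z}\frac1{|\det(\mathrm{Id}-Dk(z))|},
$$

*where $1/0=\infty$. If none of the determinants vanishes, the sum has finitely many terms.*

We prove this in Appendix A.4. As $M\to\infty$, the barycenters become dense in the convex hull of the data. Away from degeneracy, the expected number that the sampler can reach nevertheless converges to a constant. Unstable fixed points of $k$ contribute to this constant along with stable ones.

### 5.4 Redrawing the noise for every sample

One may also draw new perturbations before each run of the sampler. Every term in (3) is positive, so every barycenter then becomes possible, and it is natural to count samples at a positive resolution.

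**Theorem 5.5 (Number of clusters).** *For $0<r\le R$, there is a set $\mathcal C_r$, depending only on $X$, $\sigma$ and $r$, such that*

$$
|\mathcal C_r|\le3\,(5R/r)^{4\rho^2/3}
$$

*and, for every $M\ge2$,*

$$
\Pr\Big(\max_{c\in\mathcal O}\operatorname{dist}(c,\mathcal C_r)>6r\Big)\le Z_1\,(4M)^{\rho^2+5}\exp\left(-\frac{Mr^2}{24R^2}\right).
$$

The proof is in Appendix A.6. Since $\mathcal C_r$ does not depend on the noise, the theorem applies to samples generated with independent perturbations. It gives a quantitative form of the clustering observed by Scarvelis et al. (2025). For fixed $\rho$ and $r/R$, clustering sets in by $M=O(\log N)$, and the bound on the number of clusters depends on neither $N$ nor $d$.

## 6 Examples

### 6.1 Impact of $\sigma$ on two training points

For $X=\{-R,R\}$, we have $k(z)=R(2\Phi(z/\sigma)-1)$, where $\Phi$ is the normal distribution function. If $\rho<\sqrt{\pi/2}$, the origin is the only fixed point, and

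$$
Z_M\to\frac1{1-\rho\sqrt{2/\pi}}.
$$

If $\rho>\sqrt{\pi/2}$, there are three nondegenerate fixed points, so the limit is again finite. At the threshold, $z-k(z)$ has a single zero, of order three, and estimate (9) below gives $Z_M\asymp M^{1/3}$. In all three cases there are $M+1$ barycenters.

### 6.2 Impact of $M$ on normalized data

For symmetric data on a sphere, a single geometric quantity determines the count. Let $\omega=\sigma^{-1}\mathbb E\max_i\langle\epsilon,x_i\rangle$ be the Gaussian width of $X/\sigma$.

**Corollary 6.1 (Gaussian width determines the count).** *Every training set satisfies $Z_M\le e^{\omega}(4M)^{\rho^2/2}$. If $X=-X$ and all its points have norm $R$, then also $Z_M\ge e^{\omega-\rho^2/2}$.*

We prove this in Appendix A.7. For example, take the $N=2^d$ points $\{\pm d^{-1/2}\}^d$, fix $\sigma$, and let $d\to\infty$ with $\log M=o(\sqrt d)$. Then

$$
\log Z_M=(1+o(1))\,\sigma^{-1}\sqrt{2d/\pi}.
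$$

The model has $N^{o(1)}$ outputs, far fewer than it has training points, and $M$ does not affect the leading term.

## 7 Conclusion and future work

With fixed perturbations, a $\sigma$-CFDM reaches only self-consistent barycenters. For a fixed ratio of data radius to smoothing scale, their expected number is at most linear in $N$ and polynomial in $M$. It stays bounded as $M\to\infty$ unless the smoothed denoiser has a degenerate fixed point.

The bounds in terms of $\rho$ are weak when $\sigma$ is very small. For the image experiments of Scarvelis et al. (2025), where $M=2$ and $\rho$ is 10 or 40, they exceed the number of pairs. Bound (4) still gives information in this regime. For instance, with $M=2$, fewer than $3N$ outputs are expected to be midpoints of pairs at distance at most $2\sigma$, however many such pairs there are.

Our upper bounds hold with high probability by Markov's inequality, but our lower bounds concern expectations only. The distribution of $|\mathcal O|$ remains to be determined. We have also worked with exact softmax sums and vanishing step sizes. Coarse steps, subsampled scores and perturbations redrawn at every step would need a separate analysis.

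## A Proofs

We first collect some facts about Gaussian noise. Condition (2) is preserved by translating $X$ and by scaling $X$ and $\sigma$ together. From Appendix A.2 onward, for Gaussian noise, we therefore take $\sigma=1$ and $\|x_i\|\le R=\rho$. We write $K$ for the convex hull of $X$, $\varphi$ for the standard Gaussian density on $\mathbb R^d$, and $H_n=\sum_{l=1}^n1/l$.

**The smoothed denoiser.** Let $P(y)$ be the training point nearest to $y$. Then $k(z)=\mathbb EP(z+\epsilon)$ is smooth, and $Dk(z)=\mathbb E[P(z+\epsilon)\epsilon^\top]$. Almost everywhere, $P$ is the gradient of the convex function $\max_i(\langle y,x_i\rangle-\|x_i\|^2/2)$, so $Dk$ is symmetric and positive semidefinite. Since $\mathbb E|\langle e,\epsilon\rangle|=\sqrt{2/\pi}$ for a unit vector $e$,

$$
0\preceq Dk\preceq\rho\sqrt{2/\pi}\;\mathrm{Id}. \tag{6}
$$

Put $G(z)=z-k(z)$. By (6), $G$ is Lipschitz with constant at most $\max(1,\rho)$.

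**The Wills functional.** The following inequality holds for every compact convex set $K$ (McMullen, 1991; Vitale, 1996):

$$
\int_{\mathbb R^d}\max_{c\in K}\varphi(y-c)\,dy\le\exp\Big(\mathbb E\max_{c\in K}\langle\epsilon,c\rangle\Big). \tag{7}
$$

In our setting the right side is $e^\omega$, and $\omega\le\rho\sqrt{2\log N}$.

**An integral formula.** For $y=(y_1,\dots,y_M)$, let $c(y)$ and $V(y)$ be the mean and variance of $P(y_1),\dots,P(y_M)$. By (3),

$$
Z_M(v)=\int\mathbf 1\{V(y)\le v\}\prod_m\varphi(y_m-c(y))\,dy .
$$

Write $\bar y$ for the mean of the $y_m$, and $\tilde y_m=y_m-\bar y$. In these coordinates, $\prod_m\varphi(y_m-c)\,dy$ is the product of $M^{d/2}\varphi(\sqrt M(\bar y-c))\,d\bar y$ and the law of $(\epsilon_m-\bar\epsilon)_m$. Express the integral over $\tilde y$ as an expectation, and substitute $\bar y=z+\bar\epsilon$ inside it. This gives

$$
Z_M(v)=M^{d/2}\int_{\mathbb R^d}\mathbb E\Big[\mathbf 1\{V(y)\le v\}\,\varphi\big(\sqrt M(\bar y-c(y))\big)\Big]dz,\qquad y_m=z+\epsilon_m. \tag{8}
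$$

The argument of $\varphi$ in (8) equals $\sqrt M\,G(z)+Y_M(z)$, where

$$
Y_M(z)=\frac1{\sqrt M}\sum_m\big(\epsilon_m-P(z+\epsilon_m)+k(z)\big).
$$

The summands are independent, centered, and bounded in norm by $\|\epsilon_m\|+2R$. Hence $Y_M(z)$ is sub-Gaussian, uniformly in $M$ and $z$. It follows that, for all $h\in\mathbb R^d$,

$$
c_1e^{-\|h\|^2/2}\le\mathbb E\,\varphi(h+Y_M(z))\le C_1e^{-c_2\|h\|^2}, \tag{9}
$$

with positive constants depending only on $d$ and $R$. The lower bound is Jensen's inequality. For the upper bound, split according to whether $\|Y_M(z)\|\le\|h\|/2$.

### A.1 Proof of Proposition 4.1

Use the time $s=-\log(1-t)$, in which (1) reads $z'=b-z$. Put

$$
\beta=\frac t{(1-t)^2}=e^{2s}-e^s,\qquad \ell_{im}=\langle z,x_i\rangle-\frac t2\|x_i\|^2-\frac\sigma2u_{im}.
$$

Then $w_{im}\propto e^{\beta\ell_{im}}$. The vector field is smooth and globally Lipschitz on bounded intervals of $s$, so its flow maps are diffeomorphisms of $\mathbb R^d$. Every ball containing $X$ is forward invariant.

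**Every self-consistent barycenter attracts an open set.** Let $c\in\mathcal O$. The minimizers in (2) are strict, so $b_t\to c$ uniformly on some closed ball $B$ centered at $c$. Choose $t_0$ such that $b_t(B)$ lies in the concentric ball of half the radius for all $t\ge t_0$. A trajectory that is in $B$ at such a time stays in $B$. Since $z'=b-z$ and $b\to c$, it converges to $c$. The preimage of the interior of $B$ under the flow up to $t_0$ is open and nonempty, so it has positive probability.

An Euler step has the form

$$
z_{n+1}=z_n+\frac{b_{n/S}(z_n)-z_n}{S-n}.
$$

This is a convex combination, so it also preserves $B$ when $n/S\ge t_0$. Euler trajectories converge to the exact one on compact subintervals of $[0,1)$. If the exact trajectory enters the interior of $B$ at some time $t\ge t_0$, then $z_{S-1}\in B$ for all large $S$. Therefore $z_S=b_{1-1/S}(z_{S-1})\to c$.

It remains to show that almost every trajectory has a limit point in $\mathcal O$.

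**The speed is square integrable.** Define

$$
U_s(z)=\frac{\|z\|^2}2-\frac1{M\beta}\sum_m\log\sum_ie^{\beta\ell_{im}}.
$$

Then $\nabla U_s=z-b$, and

$$
\partial_sU_s=\frac{e^{-s}}{2M}\sum_{i,m}w_{im}\|x_i\|^2+\frac{\beta'}{M\beta^2}\sum_{i,m}w_{im}\log\frac1{w_{im}}.
$$

This is $O(e^{-s})$ for $s\ge1$, uniformly in $z$. Also, $U_s$ is bounded on bounded sets, uniformly for $s\ge1$. Integrating $\frac d{ds}U_s(z(s))=-\|b-z\|^2+\partial_sU_s$ gives

$$
\int_1^\infty\|b-z\|^2\,ds<\infty. \tag{10}
$$

**The weights concentrate.** We have $\operatorname{div}b=\beta\mathcal V$, where

$$
\mathcal V=\frac1M\sum_m\sum_{i<j}w_{im}w_{jm}\|x_i-x_j\|^2.
$$

The flow up to $s=n$ therefore has Jacobian determinant $J_n=\exp(-dn+\int_0^n\beta\mathcal V\,ds)$. The integral of $J_n$ over an invariant ball is at most the volume of that ball. By Fatou's lemma, $\liminf_nJ_n<\infty$ for almost every $z_0$.

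For such a $z_0$, along a subsequence,

$$
\int_{n/2}^n\mathcal V\,ds\le\frac{dn+O(1)}{\beta(n/2)}\to0.
$$

Together with (10), this gives times $s_n\to\infty$ at which $\mathcal V\to0$ and $\|b-z\|\to0$. The training points are distinct, so along a further subsequence each vector $(w_{im})_i$ converges to a point mass at some index $i_m$. Thus both $b$ and $z(s_n)$ converge to $c_I$, where $I=(i_1,\dots,i_M)$.

For large $n$, the index $i_m$ has the largest weight and hence maximizes $\ell_{im}$. Passing to the limit gives (2), so $c_I\in\mathcal O$. ∎

### A.2 Proof of Theorem 5.1

For a tuple $J=(j_1,\dots,j_M)$, define its running means and its sequential weight by

$$
a_n=\frac1n\sum_{l\le n}x_{j_l},\qquad Q(J)=p_{j_1}(x_{j_1})\prod_{n=1}^{M-1}p_{j_{n+1}}(a_n).
$$

Summing over $j_M,\dots,j_1$ in this order gives $\sum_JQ(J)=Z_1$.

**Lemma A.1.** *Suppose that $\Lambda\ge0$ and that $f_i(z)=\log p_i(z)+\frac\Lambda2\|z-x_i\|^2$ is convex for every $i$. Fix a tuple $I$, and let $J$ be a uniformly random reordering of it. Then*

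$$
\sum_m\log p_{i_m}(c_I)\le\mathbb E\log Q(J)+\frac{\Lambda V_I}2\log(4M).
$$

*Proof.* Write $c=c_I$ and $V=V_I$. For an entry $j$ of $I$, let $c_{-j}=(Mc-x_j)/(M-1)$ be the mean of the other entries. Since $c=\frac1Mx_j+\frac{M-1}Mc_{-j}$, convexity gives

$$
Mf_j(c)\le f_j(x_j)+(M-1)f_j(c_{-j}).
$$

Each $j_n$ is a uniformly chosen entry of $I$, and $\mathbb E[a_n\mid j_{n+1}]=c_{-j_{n+1}}$. Average the last display over the entries of $I$ and apply Jensen's inequality conditionally on $j_{n+1}$. We obtain

$$
\sum_mf_{i_m}(c)\le\mathbb Ef_{j_1}(x_{j_1})+\sum_{n=1}^{M-1}\mathbb Ef_{j_{n+1}}(a_n). \tag{11}
$$

We now compute the quadratic terms. For $l\ne l'$, we have $\mathbb E\langle x_{j_l}-c,x_{j_{l'}}-c\rangle=-V/(M-1)$. Consequently, whenever $\sum_l\gamma_l=0$,

$$
\mathbb E\Big\|\sum_l\gamma_lx_{j_l}\Big\|^2=\frac{MV}{M-1}\sum_l\gamma_l^2 .
$$

In particular,

$$
\mathbb E\|a_n-x_{j_{n+1}}\|^2=\frac{MV}{M-1}\Big(1+\frac1n\Big),\qquad \mathbb E\|a_n-c\|^2=\frac{MV}{M-1}\Big(\frac1n-\frac1M\Big)\le\frac Vn. \tag{12}
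$$

The quadratic terms on the left of (11) sum to $\frac\Lambda2MV$. Those on the right sum to $\frac\Lambda2\big(MV+\frac{MV}{M-1}H_{M-1}\big)$.

It remains to check that $\frac M{M-1}H_{M-1}\le\log(4M)$. For $M=2$, this says $2\le\log8$. For $M\ge3$, it follows from $H_{M-1}\le\log M+0.58$ and $H_{M-1}/(M-1)\le3/4$. ∎

**The upper bound.** By the lemma and Jensen's inequality,

$$
\prod_mp_{i_m}(c_I)\le(4M)^{\Lambda V_I/2}\,\mathbb EQ(J).
$$

Each reordering is a bijection of the set of all tuples, so the sum of $\mathbb EQ(J)$ over all $I$ is $Z_1$. Hence $Z_M(v)\le(4M)^{\Lambda v/2}Z_1$.

For Gaussian noise with $\sigma=1$, the function

$$
p_i(z)\,e^{\|z\|^2/2}=\int_{\Omega_i}e^{\langle y,z\rangle}\varphi(y)\,dy
$$

is log-convex. We may thus take $\Lambda=1$, which proves (4) after rescaling. For Gumbel noise, $\nabla^2\log p_i(z)$ is $-4/\sigma^2$ times the covariance of the training points under $p(z)$. We may thus take $\Lambda=4R^2/\sigma^2$.

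**Sharpness.** Let $X$ be a grid in the cube $[0,L]^d$. For any mesh size,

$$
Z_1=\int\varphi(y-P(y))\,dy\le\int\max_{c\in[0,L]^d}\varphi(y-c)\,dy=\big(1+L/\sqrt{2\pi}\big)^d.
$$

As the mesh tends to zero, $P(y)\to y$ on the cube. Applying Fatou's lemma to (8) with $v=d$ gives

$$
\liminf Z_M(d)\ge\Big(\frac M{2\pi}\Big)^{d/2}\,\mathbb E\Big[\mathbf 1\Big\{\sum_m\|\epsilon_m-\bar\epsilon\|^2<dM\Big\}\operatorname{vol}\big\{z:\ z+\epsilon_m\in[0,L]^d\text{ for all }m\big\}\Big].
$$

The volume divided by $L^d$ is at most one and tends to one as $L\to\infty$. Therefore

$$
\sup_X\frac{Z_M(d)}{Z_1}\ge M^{d/2}\Pr\big(\chi^2_{d(M-1)}<dM\big)\ge\tfrac12M^{d/2},
$$

because the median of a chi-squared variable is below its mean. The upper bound in (5) is (4) with $v=d\sigma^2$. ∎

### A.3 Proof of Theorem 5.2

Put $\kappa=R\sqrt{2\log N}$.

**The deformation.** For $\theta\in[1,M]$, let $\tau=(M/\theta)^{1/(M-1)}$. For each tuple $I$, define on $(\mathbb R^d)^M$

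$$
e_I=\bar y-c_I,\qquad g_I(y)=(2\pi)^{-dM/2}\exp\Big(-\frac\theta2\|e_I\|^2-\frac\tau2\sum_m\|\tilde y_m\|^2\Big).
$$

The precision matrix has eigenvalue $\theta/M$ with multiplicity $d$ and eigenvalue $\tau$ with multiplicity $d(M-1)$. Its determinant is one, so $g_I$ is a probability density. Set

$$
\Omega_I=\Omega_{i_1}\times\dots\times\Omega_{i_M},\qquad F(\theta)=\sum_I\int_{\Omega_I}g_I .
$$

We need three properties of $F$.

- We have $F(M)=Z_M$, by (3).
- We have $F(\theta)\ge1$. Indeed, $F(\theta)$ is the expected number of self-consistent tuples when $(\epsilon_m)_m$ is centered Gaussian with the above precision. Such noise is almost surely generic, and then $\mathcal O$ is nonempty by Proposition 4.1.
- We have $F(1)\le e^\kappa$. At $\theta=1$, under $g_I$, the mean $\bar y$ has law $\mathcal N(c_I,\mathrm{Id})$ and is independent of $\tilde y$, whose law does not depend on $I$. The sets $\Omega_I$ partition the space up to a null set. For fixed $\tilde y$, the integral over $\bar y$ is therefore at most the left side of (7).

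**A differential inequality.** Define

$$
W_m=-\sum_{l\ne m}(y_l-x_{i_l})=y_m-x_{i_m}-Me_I,\qquad \xi_I=\sum_m\langle x_{i_m},\tilde y_m\rangle.
$$

Direct computation gives

$$
\nabla_{y_m}g_I=-\Big(\tau\tilde y_m+\frac\theta Me_I\Big)g_I,\qquad\sum_mW_m=-M(M-1)e_I,\qquad\sum_m\langle W_m,\tilde y_m\rangle=\sum_m\|\tilde y_m\|^2-\xi_I .
$$

Since $\theta\,d\tau/d\theta=-\tau/(M-1)$, it follows that

$$
\begin{aligned}
2(M-1)\,\theta\,\frac{dg_I}{d\theta}&=\Big(\tau\sum_m\|\tilde y_m\|^2-(M-1)\theta\|e_I\|^2\Big)g_I\\
&=\tau\,\xi_I\,g_I-\sum_m\langle W_m,\nabla_{y_m}g_I\rangle.
\end{aligned} \tag{13}
$$

We claim that, for each $m$,

$$
\sum_I\int_{\Omega_I}\langle W_m,\nabla_{y_m}g_I\rangle\ge0. \tag{14}
$$

Fix $y_l$ and $i_l$ for all $l\ne m$. Then $W=W_m$ is a constant vector that does not depend on $i_m$. Write $g_i$ and $e_i$ for $g_I$ and $e_I$ when $i_m=i$. These densities decay like Gaussians in $y_m$, so the divergence theorem gives

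$$
\sum_i\int_{\Omega_i}\langle W,\nabla_{y_m}g_i\rangle\,dy_m=\sum_{i<j}\int_{\Omega_i\cap\Omega_j}\frac{\langle W,x_j-x_i\rangle}{\|x_j-x_i\|}\,(g_i-g_j)\,d\mathcal H^{d-1}.
$$

On $\Omega_i\cap\Omega_j$ we have $\|y_m-x_i\|=\|y_m-x_j\|$. Since $Me_i=y_m-x_i-W$, this implies

$$
M^2\big(\|e_j\|^2-\|e_i\|^2\big)=2\langle W,x_j-x_i\rangle.
$$

Thus $g_i-g_j$ has the sign of $\langle W,x_j-x_i\rangle$, and every facet integral is nonnegative. Integrating and summing over the remaining coordinates proves (14).

Combining (13) and (14), we get

$$
2(M-1)\,\theta\,\frac{F'(\theta)}{F(\theta)}\le\tau\,\Xi,\qquad\text{where }\ \Xi=\frac1{F(\theta)}\sum_I\int_{\Omega_I}\xi_I\,g_I. \tag{15}
$$

**Integration.** Under $g_I$, the variable $\xi_I$ is centered Gaussian with variance $MV_I/\tau\le MR^2/\tau$. For $\lambda>0$, Jensen's inequality and $F\ge1$ give

$$
e^{\lambda\Xi}\le\sum_I\int e^{\lambda\xi_I}g_I\le N^M\exp\Big(\frac{\lambda^2MR^2}{2\tau}\Big).
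$$

Optimizing over $\lambda$ yields $\Xi\le M\kappa/\sqrt\tau$. By (15),

$$
\frac d{d\theta}\log F\le\frac{M\kappa\sqrt\tau}{2(M-1)\theta}=-M\kappa\,\frac{d\sqrt\tau}{d\theta}.
$$

Integrate from $1$ to $M$, and put $\eta=\frac{\log M}{2(M-1)}$. Then

$$
\log Z_M\le\kappa\big(1+M(e^\eta-1)\big).
$$

The inequality $\log M\le(M-1)/\sqrt M$ gives $\eta\le1/(2\sqrt M)$. Using $e^\eta-1\le\eta+\eta^2$, we conclude that

$$
1+M(e^\eta-1)\le\tfrac12\log M+1+\eta+M\eta^2\le\tfrac12\log M+\tfrac54+\tfrac1{2\sqrt2}\le\log(5\sqrt M).\qquad∎
$$

### A.4 Proof of Theorem 5.4

By (8),

$$
Z_M=M^{d/2}\int\mathbb E\,\varphi\big(\sqrt M\,G(z)+Y_M(z)\big)\,dz. \tag{16}
$$

The zeros of $G$ form a compact subset of $K$, which is nonempty by Brouwer's theorem. Let $z^*$ be a zero, put $A=DG(z^*)$, and substitute $z=z^*+h/\sqrt M$.

For fixed $h$, we have $\sqrt M\,G(z)\to Ah$. Since $P$ is bounded and continuous almost everywhere,

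$$
\mathbb E\|Y_M(z)-Y_M(z^*)\|^2\le\mathbb E\|P(z+\epsilon)-P(z^*+\epsilon)\|^2\to0.
$$

By the central limit theorem, $Y_M(z^*)$ converges in law to a Gaussian vector $Y$. The integrand in the variable $h$ therefore converges to $\mathbb E\varphi(Ah+Y)$. By Tonelli's theorem,

$$
\int\mathbb E\,\varphi(Ah+Y)\,dh=\frac1{|\det A|},
$$

where both sides are infinite if $A$ is singular. If some zero has singular $A$, Fatou's lemma gives $Z_M\to\infty$, as claimed.

Otherwise the zeros are isolated, and hence finite in number. There is then a constant $c>0$ such that $\|G(z)\|\ge c\operatorname{dist}(z,G^{-1}(0))$ for all $z$. This holds near the zeros by nondegeneracy, for large $z$ because $\|G(z)\|\ge\|z\|-R$, and elsewhere by compactness.

Split (16) according to the nearest zero, and make the above substitution in each part. By (9), the integrands are dominated by $C_1e^{-c_2c^2\|h\|^2}$. The rescaled domains increase to $\mathbb R^d$, so dominated convergence completes the proof. ∎

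### A.5 Proof of Theorem 5.3

**Upper bounds.** If $\rho<\sqrt{\pi/2}$, then (6) shows that $\mathrm{Id}-Dk$ is invertible everywhere. By Theorem 5.4, $Z_M$ is bounded, and $Z_M\ge1$ always. Hence $\alpha=0$.

In general, Theorem 5.1, Theorem 5.2 and the bound $|\mathcal O|\le\binom{N+M-1}M\le(M+1)^{N-1}$ give

$$
\alpha(N,\rho)\le\min\Big\{\rho^2/2,\ \rho\sqrt{(\log N)/2},\ N-1\Big\}.
$$

**A family of critical training sets.** For $q\ge1$, let $\mu_q=\mathbb E\|\epsilon\|_\infty$, where $\epsilon$ is standard Gaussian in $\mathbb R^q$. Then $\mu_1=\sqrt{2/\pi}$, and $\mu_q\ge\sqrt{\log(2q)}/C_0$ for a universal constant $C_0$.

Let $X_q\subset\mathbb R^q$ consist of the $2q$ signed coordinate vectors, scaled by $q/\mu_q$. The product $X_q^l\subset\mathbb R^{ql}$ has $(2q)^l$ points, each of norm $q\sqrt l/\mu_q$.

The nearest-point map acts separately on the $l$ blocks. In each block, it selects the coordinate of largest absolute value, with its sign. By symmetry, $\mathbb E[P(\epsilon)\epsilon^\top]$ is a multiple of the identity, and its trace on each block is $(q/\mu_q)\mu_q=q$. Thus $Dk(0)=\mathrm{Id}$.

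The map $G$ is smooth and odd, with $DG(0)=0$, so $G(z)=O(\|z\|^3)$ near the origin. Restrict (16) to $\|z\|\le M^{-1/6}$ and apply (9). This gives $Z_M\ge c'M^{ql/3}$, with $c'>0$ independent of $M$. Hence $\alpha(N,\rho)\ge ql/3$ whenever

$$
(2q)^l\le N\qquad\text{and}\qquad q\sqrt l/\mu_q\le\rho. \tag{17}
$$

**Choice of $q$ and $l$.** Assume $\rho\ge\sqrt{\pi/2}$, and put $L=\log N$ and $\psi(q)=q/\log(2q)$.

If $\rho<C_0\psi(1)\sqrt L$, take $q=1$ and $l=\min\{\lfloor2\rho^2/\pi\rfloor,\lfloor\log_2N\rfloor\}\ge1$. Then (17) holds, and $l$ is at least a universal constant times $\rho^2$.

Otherwise, take the largest integer $q\le N/2$ with $C_0\psi(q)\sqrt L\le\rho$, and put $l=\lfloor L/\log(2q)\rfloor\ge1$. Then (17) holds, and $ql\ge\psi(q)L/2$. If $q=\lfloor N/2\rfloor$, then $ql\ge N/3$. If not, maximality gives

$$
2\psi(q)\ge\psi(q+1)>\frac\rho{C_0\sqrt L},
$$

so $ql\ge\rho\sqrt L/(4C_0)$.

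In every case, $ql$ is at least a universal constant times $\min\{\rho^2,\rho\sqrt L,N\}$. ∎

### A.6 Proof of Theorem 5.5

We show that all outputs are likely to lie in

$$
\mathcal A_r=\{z\in K:\ \|G(z)\|\le r\},
$$

and then cover this set.

#### A.6.1 Outputs are approximate fixed points

We modify the sequential weight $Q$ of Appendix A.2. For $1\le n\le n_0=\lfloor M/2\rfloor$, put

$$
T_n=\frac1{R^2}\Big(\langle G(a_n),\,x_{j_{n+1}}-k(a_n)\rangle-\tfrac12\|G(a_n)\|^2\Big),\qquad\widetilde Q(J)=Q(J)\exp\sum_{n=1}^{n_0}T_n .
$$

Hoeffding's lemma gives $\sum_ip_i(a)e^{\langle\lambda,x_i-k(a)\rangle}\le e^{R^2\|\lambda\|^2/2}$ for all $a$ and $\lambda$. Apply it with $\lambda=G(a_n)/R^2$ while summing over $j_M,\dots,j_1$. This shows that $\sum_J\widetilde Q(J)\le Z_1$.

Now let $J$ be a random reordering of a fixed tuple $I$ with barycenter $c$. Then

$$
\mathbb E[x_{j_{n+1}}\mid j_1,\dots,j_n]=a_n+\frac M{M-n}(c-a_n),
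$$

and $M/(M-n)\le2$ for $n\le n_0$. With $g=\|G(a_n)\|$ and $\Delta=\|a_n-c\|$, we obtain

$$
R^2\,\mathbb E[T_n\mid j_1,\dots,j_n]\ge\tfrac12g^2-2g\Delta\ge\tfrac14g^2-4\Delta^2.
$$

The Lipschitz bound on $G$ gives $g^2\ge\frac12\|G(c)\|^2-(1+\rho^2)\Delta^2$. By (12), $\mathbb E\Delta^2\le R^2/n$. Since $n_0\ge M/3$ and $H_{n_0}\le\log(4M)$,

$$
\mathbb E\sum_{n=1}^{n_0}T_n\ge\frac{M\|G(c)\|^2}{24R^2}-\Big(4+\frac{1+\rho^2}4\Big)\log(4M).
$$

Combine this with Lemma A.1, the bound $V_I\le\rho^2$ and Jensen's inequality:

$$
\exp\Big(\frac{M\|G(c)\|^2}{24R^2}\Big)\prod_mp_{i_m}(c)\le(4M)^{\rho^2+5}\,\mathbb E\widetilde Q(J).
$$

Summing over the tuples with $\|G(c_I)\|>r$ yields

$$
\Pr(\mathcal O\not\subset\mathcal A_r)\le Z_1(4M)^{\rho^2+5}\,e^{-Mr^2/24R^2}. \tag{18}
$$

#### A.6.2 Covering the approximate fixed points

Put $n=\lceil R^2/r^2\rceil$. For $z\in\mathcal A_r$, let $\mathsf P_z$ be the law of $n$ independent indices with distribution $p(z)$. As before, $a_l$ denotes the mean of the first $l$ selected training points. Under $\mathsf P_z$,

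$$
\mathbb E\|a_l-k(z)\|^2\le R^2/l,\qquad\mathbb E\|a_l-z\|^2\le r^2+R^2/l.
$$

By Markov's inequality, the event $E_z=\{\|a_n-z\|\le3r\}$ has probability at least $3/4$.

Let $\mathsf Q$ be the law that draws the first index from $p(0)$ and index $l+1$ from $p(a_l)$. The distribution $p(z)$ is an image of $\mathcal N(z,\mathrm{Id})$ under a map that does not depend on $z$. Hence $\mathrm{KL}(p(z)\,\|\,p(z'))\le\|z-z'\|^2/2$. By the chain rule,

$$
\mathrm{KL}(\mathsf P_z\,\|\,\mathsf Q)\le\tfrac12\big(R^2+(n-1)r^2+R^2H_{n-1}\big)\le R^2\Big(\frac32+\log\frac Rr\Big)\le\rho^2\log\frac{5R}r.
$$

Let $\mathcal C_r$ be a maximal subset of $\mathcal A_r$ whose points are more than $6r$ apart. The events $E_z$ for $z\in\mathcal C_r$ are disjoint, so one of them has $\mathsf Q(E_z)\le1/|\mathcal C_r|$. For this $z$, the data processing inequality gives

$$
\mathrm{KL}(\mathsf P_z\,\|\,\mathsf Q)\ge\mathsf P_z(E_z)\log\frac1{\mathsf Q(E_z)}-\log2\ge\tfrac34\log|\mathcal C_r|-\log2.
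$$

Therefore $|\mathcal C_r|\le2^{4/3}(5R/r)^{4\rho^2/3}\le3(5R/r)^{4\rho^2/3}$. By maximality, every point of $\mathcal A_r$ is within $6r$ of $\mathcal C_r$. The theorem now follows from (18). ∎

### A.7 Proof of Corollary 6.1

By (7), $Z_1=\int\varphi(y-P(y))\,dy\le e^\omega$. The upper bound then follows from Theorem 5.1.

For the lower bound, write the integral preceding (8) as

$$
Z_M=\mathbb E\exp\Big(M\langle\bar\epsilon,c\rangle-\frac M2\|c\|^2\Big),\qquad c=\frac1M\sum_mP(\epsilon_m).
$$

All training points have norm $R$, so $P(\epsilon)$ maximizes $\langle\epsilon,x\rangle$ over $X$. By symmetry, $\mathbb EP(\epsilon)=0$. Independence now gives $M\,\mathbb E\langle\bar\epsilon,c\rangle=\omega$ and $M\,\mathbb E\|c\|^2=R^2$. Jensen's inequality yields $Z_M\ge e^{\omega-\rho^2/2}$. ∎
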